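# ON THE SYMMETRY OF LIQUID BRIDGES BETWEEN BALLS

Claude

*Autonomous unpublished manuscript*

*Consider a weightless liquid bridge between two non-overlapping balls, with a connected embedded free surface and constant contact angles in (0, π). We prove that if its mean curvature is nonpositive then it is rotationally symmetric, in every dimension and with no assumption on topology or stability. In three dimensions we also prove that a stable annular bridge of any mean curvature is rotationally symmetric or spherical.*

A weightless liquid held between solid bodies is in equilibrium when its free surface has constant mean curvature $h$ and meets each body at a prescribed angle. We choose the sign so that a round drop has $h>0$. Thus $h\le 0$ when the pressure in the liquid does not exceed the pressure outside, as in the pendular rings which hold wet grains together.

When the bodies are two balls, it is customary to assume that the bridge is a surface of revolution [10], [13], [17]. The assumption matters for stability. Vogel's criterion for a constrained minimum [16] requires the low spectrum of a linear operator and the solution of one linear equation, and symmetry reduces both to ordinary differential equations. Between parallel planes the assumption is justified by Alexandrov's method [2], as adapted to capillary surfaces by Wente [19]. Between balls the moving planes are not symmetries of the solids, and the conclusion can fail: there are spherical bridges centered off the axis (see [7]).

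The closest earlier results are those of McCuan and Park. McCuan [9] used inversions in spheres to study annular bridges in a wedge. Park [11] applied Alexandrov's method to a parallel surface. He proved that an embedded annulus of constant mean curvature and nonvanishing Gauss curvature, tangent to two equal spheres, is a surface of revolution. He asked whether the same holds for compact embedded minimal or constant mean curvature surfaces meeting two spheres at constant angles. Li and Xia [8] have recently treated minimal capillary hypersurfaces on a single rotational support.

We show in Theorem 2 that every bridge with $h\le0$, in the sense defined below, is a surface of revolution. In particular, Park's question has a positive answer for connected embedded minimal surfaces lying outside two non-overlapping balls and meeting them transversally. The bound on $h$ is sharp. Theorem 2 also covers $h>0$ under explicit size conditions, Theorem 3 treats more than two balls, and Theorem 4 treats stable annuli.

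The proof replaces reflections in planes by reflections of Lie sphere geometry (see [5]), which send points to spheres. We find a family of them which preserves all the contact angles exactly, and which can only decrease the mean curvature of the part being reflected. The comparison is made through a function of two points, a device used in other problems by Andrews [3] and Brendle [4].

We work in $\mathbf R^{n+1}$, $n\ge2$, with coordinates $(x_1,\dots,x_n,z)$. The *solids* are finitely many disjoint open balls $B_i$, with centers $o_i$ and radii $R_i$. Their closures may touch. Put $b_i(x)=(|x-o_i|^2-R_i^2)/(2R_i)$. One solid may instead be an open half-space, in which case $b_i$ is the signed distance to its boundary, negative inside, and $1/R_i=0$. Let $K$ be the complement of the solids.

A *bridge* is a smooth, compact, connected, embedded hypersurface $\Sigma\subset K$ with the following properties.

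* $\Sigma\cap\partial K=\partial\Sigma$, each $\Gamma_i=\Sigma\cap\partial B_i$ is nonempty, and $\Sigma$ misses the points where two solids touch.
* $\Sigma$ divides $K$ into closed sets $\Omega$ (the liquid) and $G$ (the gas), one on each side, with $\Omega\cap G=\Sigma$ and $\Omega$ compact.
* If $N$ is the unit normal pointing into the gas, the eigenvalues $\kappa_j$ of $dN$ have constant mean $h$, and $N\cdot\nabla b_i=\cos\theta_i$ on $\Gamma_i$ for constants $\theta_i\in(0,\pi)$.

Write $\tau_j=\kappa_j-h$, and let $e_j$ be the principal directions. If $\mu$ is the outward conormal of $\Sigma$, then
$$\nabla b_i=\cos\theta_i\,N-\sin\theta_i\,\mu\quad\text{on }\Gamma_i,\tag{1}$$
and $\mu$ is a principal direction by Joachimsthal's theorem. We call $\Sigma$ *umbilic* if it lies in a sphere or hyperplane. By analyticity, this happens as soon as all $\tau_j$ vanish on an open set. Each point of $\Omega\setminus\Sigma$ is the midpoint of a segment in $\Omega$, so $\Omega$ lies in the convex hull of $\Sigma$.

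Now consider pairs $F=(f,\gamma)$, where $\gamma\in\mathbf R$ and $f$ is a polynomial on $\mathbf R^{n+1}$ whose Hessian is a constant $\alpha$ times the identity. These form a vector space of dimension $n+4$, with the nondegenerate bilinear form
$$\langle F,F'\rangle=\nabla f\cdot\nabla f'-\alpha f'-\alpha' f-\gamma\gamma'.$$
The right side has zero gradient, so it may be evaluated at any point. For a point $x$ and a unit vector $N$, put
$$p_x=\left(\tfrac12|\cdot-x|^2,\,0\right),\qquad m(x,N)=\left(N\cdot(\cdot-x)+\tfrac h2|\cdot-x|^2,\,1\right).$$
These vectors are null and orthogonal to each other. For $x\in\Sigma$ write $m_x=m(x,N(x))$. Finally, put $E=(-1,h)$, $P_i=(b_i,\cos\theta_i)$ and $X_j=(x_j,0)$. Then
$$\langle F,p_x\rangle=-f(x),\qquad \langle F,m_x\rangle=N\cdot\nabla f(x)-hf(x)-\gamma,\qquad\langle F,E\rangle=\alpha-h\gamma .\tag{2}$$
In particular, $P_i$ is orthogonal to $p_x$ and $m_x$ for $x\in\Gamma_i$. Differentiation in $x$ gives $dp(e)=(-e\cdot(\cdot-x),0)$, and
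$$\langle dp(e),dp(e')\rangle=e\cdot e',\qquad dm(e_j)=-\tau_j\,dp(e_j).\tag{3}$$
The orthogonal complement of the plane spanned by $p_x$ and $m(x,N)$ is the direct sum of that plane and $\{dp(e):e\perp N\}$.

Our reflections are built from a vector $W=(w,-1)$ orthogonal to $E$ and to every $P_i$. For balls, this says that $w+\frac h2|x|^2$ is affine and
$$w(o_i)=R_i\cos\theta_i-\tfrac12hR_i^2 .$$
Given $W$, define the constants $\epsilon=\langle W,W\rangle=|\nabla w|^2+2hw-1$ and $\beta=\sqrt{\max(0,-\epsilon)}$.

**Theorem 1.** *Suppose that each solid is symmetric about the hyperplane $x_1=0$, and that $W$ is as above with $w$ even in $x_1$. If the bridge $\Sigma$ is not umbilic and $w>\beta|x_1|$ on $\Omega$, then $\Omega$ is symmetric about $x_1=0$. Moreover,*
$$v:=wN_1-x_1(1+N\cdot\nabla w)\ge0\quad\text{on }\Sigma\cap\{x_1>0\}.\tag{4}$$

We divide the proof into five steps. Choose $\lambda_0>\max_\Omega|x_1|/w$ with $\beta\lambda_0<1$. For $0<\lambda\le\lambda_0$ put
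$$a=x_1-\lambda w,\qquad A=X_1-\lambda W=(a,\lambda),\qquad D=\langle A,A\rangle=1+\epsilon\lambda^2>0 .$$
Here we have used that $X_1\perp W$, since $w$ is even. Also $X_1\perp E$, and $X_1\perp P_i$ by the symmetry of the solids. Thus the reflection $TF=F-2\langle F,A\rangle A/D$ fixes $E$ and every $P_i$. We have $Tp_x=(Z(x,\cdot),s(x))$, where
$$Z(x,y)=\frac12|x-y|^2+\frac{2a(x)a(y)}D,\qquad s(x)=\frac{2\lambda a(x)}D .$$
The Hessian of $Z(x,\cdot)$ is $1+hs(x)$ times the identity. Since $Tp_x$ is null and $\langle Tp_x,P_i\rangle=-b_i(x)$, at any zero of $Z$ we have
$$|\nabla_yZ|=|s(x)|,\qquad\text{and}\qquad \nabla_yZ\cdot\nabla b_i(y)=s(x)\cos\theta_i-b_i(x)\ \text{ if }y\in\partial B_i .\tag{5}$$
The same holds with $x$ and $y$ interchanged.

Call $\lambda$ *good* if $Z(x,y)\ge0$ whenever $x\in\Omega$, $y\in G$ and $a(x)>0>a(y)$. In that case $Z(x,y)\ge0$ for all $(x,y)\in\Omega\times G$ with $a(x)\ge0$ or $a(y)\le0$. The good values form a closed subset of $(0,\lambda_0]$. It contains $\lambda_0$, since then $a<0$ on $\Omega$.

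**Step 1.** Let $c(x)$ be the second component of $Tm_x$. On the part of $\Sigma$ where $c>0$ there are smooth maps $\hat x$ and $\hat N$, and isometries $I:T_x\Sigma\to\hat N^\perp$, such that
$$Tm_x=c\,m(\hat x,\hat N),\qquad Tp_x=p_{\hat x}+s\,m(\hat x,\hat N),\qquad d\hat x(e_j)=(1+s\tau_j/c)\,Ie_j .\tag{6}$$
If $x\in\Gamma_i$, then
$$b_i(\hat x)=0,\qquad Ie\cdot\nabla b_i(\hat x)=e\cdot\nabla b_i(x).\tag{7}$$
Where all $1+s\tau_j/c$ are positive, $\hat x$ is an immersion with unit normal $\hat N$, and its mean curvature $\hat h$ satisfies
$$n(\hat h-h)=-s\sum_j\frac{\tau_j^2}{c\,(c+s\tau_j)} .\tag{8}$$

*Proof.* Put $\hat m=Tm_x/c$ and $\hat p=Tp_x-s\hat m$. These are orthogonal null vectors with second components $1$ and $0$. Since $T$ fixes $E$, (2) shows that their values of $\alpha$ are $h$ and $1$. Hence $\hat p=p_{\hat x}$ and $\hat m=m(\hat x,\hat N)$ for a unique point $\hat x$ and unit vector $\hat N$.

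Let $\equiv$ denote equality modulo $\hat p$ and $\hat m$. For $e\in T_x\Sigma$, the vector $T\,dp(e)$ is orthogonal to both. So $T\,dp(e)\equiv dp_{\hat x}(Ie)$ for a unique $Ie\perp\hat N$, and $I$ is an isometry. If $x\in\Gamma_i$, then $P_i=TP_i$ is orthogonal to $\hat p$ and $\hat m$, and pairing with $P_i$ gives (7). By (3),
$$d\hat m(e_j)\equiv-\frac{\tau_j}{c}\,T\,dp(e_j),\qquad d\hat p(e_j)\equiv\Big(1+\frac{s\tau_j}c\Big)T\,dp(e_j).$$
The second relation gives the last formula of (6). The first then gives $d\hat N(e_j)-h\,d\hat x(e_j)=(\tau_j/c)Ie_j$. So the principal curvatures of $\hat x$ are $h+\tau_j/(c+s\tau_j)$, and (8) follows from $\sum\tau_j=0$.

**Step 2.** If $\lambda$ is good, then $N\cdot\nabla a\ge\lambda$ on $\Sigma\cap\{a=0\}$.

*Proof.* At a zero $x$ of $a$ we have $|\nabla a|^2=D+\lambda^2$. Suppose that $x$ is interior to $\Sigma$ and $N\cdot\nabla a<\lambda$. Then there is a unit vector $e$ with $e\cdot N<0$ and $e\cdot\nabla a>\sqrt D$. For small $t>0$ we have $x+te\in\Omega$, $x-te\in G$, and
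$$Z(x+te,x-te)=2t^2\big(1-(e\cdot\nabla a)^2/D\big)+O(t^3)<0,$$
so $\lambda$ is not good.

If $x\in\Gamma_i$, write $N=\cos\theta_i\nabla b_i+\sin\theta_i\,\eta$, where $\eta$ is the unit normal of $\Gamma_i$ in $\partial B_i$ pointing into $G$. Since $A\perp P_i$, we have $\nabla a\cdot\nabla b_i=\lambda\cos\theta_i$. So the part of $\nabla a$ tangent to $\partial B_i$ has squared length $D+\lambda^2\sin^2\theta_i$. The preceding argument, applied along geodesics of $\partial B_i$, gives $\eta\cdot\nabla a\ge\lambda\sin\theta_i$. Therefore $N\cdot\nabla a\ge\lambda$.

**Step 3.** Suppose that some value in $(0,\lambda_0]$ is not good. Then for some good $\lambda$ there are $\bar x,\bar y\in\Sigma$ such that at $\bar x$
$$c>0,\qquad \hat x=\bar y,\qquad\hat N=N(\bar y),\qquad 1+s\tau_j/c>0\ \text{ for all } j.\tag{9}$$
The two points are both interior to $\Sigma$ or both on the same $\Gamma_i$. Furthermore, either $a(\bar x)>0$, or else $\bar x=\bar y$ and $a=0$, $N\cdot\nabla a=\lambda$ there.

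*Proof.* Let $\lambda>0$ be the least number for which all of $[\lambda,\lambda_0]$ is good. There are $\lambda^l\to\lambda$, $x^l\in\Omega$ and $y^l\in G$ with $a^l(x^l)>0>a^l(y^l)$ and $Z^l(x^l,y^l)<0$.

To bound the $y^l$, it suffices to show that $1+hs>0$ on the compact set $\Omega\cap\{a\ge0\}$. If this fails at $x$, then $s(x)>0$, and $\{Z(x,\cdot)<0\}$ is a half-space or the exterior of a ball. This set misses $G$, which contains all distant points of $K$. It must therefore be a half-space inside a solid half-space $B_i$. But then $-b_i(x)=\langle Tp_x,P_i\rangle=s(x)(1-\cos\theta_i)>0$, which is impossible.

A subsequence thus converges to some $(\bar x,\bar y)\in\Omega\times G$ with $a(\bar x)\ge0\ge a(\bar y)$ and $Z(\bar x,\bar y)=0$.

Suppose first that $\bar x=\bar y$. This point lies on $\Sigma\cap\{a=0\}$. From $Z^l<0$ we get
$$D^l|x^l-y^l|^2<-4a^l(x^l)a^l(y^l)\le\big(a^l(x^l)-a^l(y^l)\big)^2 .$$
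So a limit $e$ of $(x^l-y^l)/|x^l-y^l|$ satisfies $e\cdot\nabla a\ge\sqrt D$. It also satisfies $e\cdot N\le0$, since $x^l\in\Omega$ and $y^l\in G$. As $N\cdot\nabla a\ge\lambda>0$ by Step 2, the tangential gradient $\nabla^\top a$ has length at least $\sqrt D$. This forces $N\cdot\nabla a=\lambda$. By (2), $T$ fixes $p_{\bar x}$ and $m_{\bar x}$, so (9) holds with $c=1$ and $s=0$. For later use, note that $A=\lambda m_{\bar x}-dp(\nabla^\top a)$. Hence at $\bar x$ the map $I$ is the reflection which reverses $\nabla^\top a$.

Now suppose that $\bar x\ne\bar y$, so that $s(\bar x)>0>s(\bar y)$. The point $\bar y$ minimizes $Z(\bar x,\cdot)$ on $G$, and $\bar x$ minimizes $Z(\cdot,\bar y)$ on $\Omega$. By (5), $\nu=\nabla_yZ/s(\bar x)$ and $\nu'=\nabla_xZ/s(\bar y)$ are unit vectors, and
$$\begin{aligned}\nu\cdot\nabla b_i(\bar y)&=\cos\theta_i-b_i(\bar x)/s(\bar x)\le\cos\theta_i&&\text{if }\bar y\in\partial B_i,\\ \nu'\cdot\nabla b_i(\bar x)&=\cos\theta_i-b_i(\bar y)/s(\bar y)\ge\cos\theta_i&&\text{if }\bar x\in\partial B_i.\end{aligned}\tag{10}$$

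If $\bar y\notin\Sigma$, minimality forces $\bar y\in\partial B_i$ and $\nu=\nabla b_i$ for some $i$, contrary to (10). (At a point where two solids touch, $\nu$ is one of their two opposite normals.) If $\bar y$ is interior to $\Sigma$, then $\nu=N$. If $\bar y\in\Gamma_i$, then $\nu$ is a nonnegative combination of $N$ and $\nabla b_i$. So $\nu\cdot\nabla b_i\ge\cos\theta_i$, with equality only for $\nu=N$. Then (10) gives $\nu=N$ and $b_i(\bar x)=0$.

The same reasoning applies to $\nu'$, with $-\nabla b_i$ in place of $\nabla b_i$. It shows that $\bar x\in\Sigma$, that $\nu'=N(\bar x)$, and that $\bar x\in\Gamma_i$ implies $\bar y\in\Gamma_i$.

Comparing values, gradients and Hessians, we obtain
$$Tp_{\bar x}=p_{\bar y}+s(\bar x)m_{\bar y},\qquad Tp_{\bar y}=p_{\bar x}+s(\bar y)m_{\bar x}.$$
Applying $T$ to the second equation gives $Tm_{\bar x}=c\,m_{\bar y}$ with $c=-s(\bar x)/s(\bar y)>0$. This proves the first three parts of (9).

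For the last part, regard $Z=-\langle Tp_x,p_y\rangle$ as a function on $\Sigma\times\Sigma$. It has a local minimum with zero gradient at $(\bar x,\bar y)$. Its Hessian in the direction $(e_j,tIe_j)$ is
$$1-s(\bar y)\tau_j-2t+O(t^2).$$
For $t>0$, either this direction or its negative lies in the tangent cone of $\Sigma\times\Sigma$; at boundary points this follows from (7). The expression is therefore nonnegative for $t>0$. Hence $1+s(\bar x)\tau_j/c=1-s(\bar y)\tau_j>0$.

**Step 4.** Every $\lambda\in(0,\lambda_0]$ is good.

*Proof.* Otherwise take $\lambda,\bar x,\bar y$ from Step 3. Let $\hat\Sigma$ be the image under $\hat x$ of a small neighborhood of $\bar x$ in $\Sigma$. Near $\bar y$, write $\Sigma$ and $\hat\Sigma$ as graphs of functions $u$ and $\hat u$ over $T_{\bar y}\Sigma$, with height measured along $N(\bar y)$. Extend these functions smoothly past any boundary. Then $d=u-\hat u$ satisfies $d(0)=0$ and $\nabla d(0)=0$.

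Let $U$ be the open set of small $\xi\in T_{\bar y}\Sigma$ which are projections both of an interior point of $\Sigma$ and of a point $\hat x$ with $x\notin\partial\Sigma$ and $a(x)>0$. Such an $\hat x$ is interior to $K$. Indeed, if $\bar x\in\Gamma_i$, then by (6) and (7) the function $b_i(\hat x)$ vanishes on $\Gamma_i$ and has positive derivative in the principal direction $-\mu$. Also $Z(x,\cdot)$ vanishes at $\hat x$ with nonzero gradient, and is nonnegative on $G$. Therefore $\hat x\in\Omega$, and $d\ge0$ on $U$.

Subtracting the two mean curvature equations and using (8), we find
$$\mathcal Ld=n(\hat h-h)\le0\quad\text{on }U,$$
where $\mathcal L$ is a linear elliptic operator with smooth coefficients, no term of order zero, and principal part $\Delta$ at the origin. If $d$ vanished at a point of $U$, it would vanish nearby by the strong maximum principle. By (8), $\Sigma$ would then be umbilic. Thus $d>0$ on $U$.

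If $\bar x=\bar y$, take the $\xi_1$ axis along $-\nabla^\top a$. If $\bar y\in\Gamma_i$, take the $\xi_2$ axis along $-\mu$. When both occur these axes are perpendicular, by (1) and the relations $N\cdot\nabla a=\lambda$ and $\nabla b_i\cdot\nabla a=\lambda\cos\theta_i$. Put $\psi_j=\xi_j-C|\xi|^2$. For $C$ large, $U$ contains every small $\xi\ne0$ which satisfies the conditions
$$\psi_1\ge0\ \ (\text{if }\bar x=\bar y),\qquad\psi_2\ge0\ \ (\text{if }\bar y\in\partial\Sigma).$$
If neither condition is present, then $0\in U$, contradicting $d(0)=0$. If exactly one is present, Hopf's boundary point lemma in the ball $\{\psi_j>0\}$ contradicts $\nabla d(0)=0$.

If both are present, we use a variant of Serrin's corner argument [14]. The second fundamental forms of $\Sigma$ and $\hat\Sigma$ at $\bar y$ correspond under the reflection $I$. The quadratic part of $d$ is therefore odd in $\xi_1$, say $\xi_1\sum_{j\ge2}C_j\xi_j$. Here $C_2=0$ because $\mu$ is principal. The other $C_j$ vanish because the quadratic part is nonnegative for $\xi_1,\xi_2>0$. Hence $d=O(|\xi|^3)$.

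On the other hand, let $\psi=\psi_1\psi_2$. Near the origin, where $\psi_1,\psi_2>0$, we have $\mathcal L\psi=O(|\xi|)$ and $|\nabla\psi|^2\ge\psi$, the norm being that of the principal part of $\mathcal L$. Consequently
$$\mathcal L\psi^{5/4}=\tfrac54\psi^{-3/4}\big(\psi\,\mathcal L\psi+\tfrac14|\nabla\psi|^2\big)\ge0 .$$
For small $\delta$ and then small $\delta'>0$, we have $d\ge\delta'\psi^{5/4}$ on the boundary of $\{\psi_1>0,\ \psi_2>0,\ |\xi|<\delta\}$, and hence inside. Along $\xi=(t,t,0,\dots,0)$ this bounds $d$ below by a positive multiple of $t^{5/2}$, a contradiction.

**Step 5.** The set $\Omega$ is symmetric, and (4) holds.

*Proof.* Let $x$ be an interior point of $\Omega$ with $x_1>0$. Its mirror image $x^*$ in $x_1=0$ is interior to $K$. As $\lambda\to0$, $Z(x,y)$ tends to $\frac12|x^*-y|^2$. So for small $\lambda$ the set $\{Z(x,\cdot)<0\}$ is a ball, of positive radius $s/(1+hs)$, which shrinks to $x^*$. These balls miss $G$, so $x^*\in\Omega$. The hypotheses are unchanged when $x_1$ is replaced by $-x_1$, and symmetry follows. Inequality (4) at a point $x$ is Step 2 with $\lambda=x_1/w(x)$. $\square$

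Now let there be two solids. Take the $z$ axis as their common axis, and write $x'=(x_1,\dots,x_n)$ and $\rho=|x'|$. There is exactly one $W$ with
$$w=\delta_0+\delta_1z-\tfrac h2|x|^2 .\tag{11}$$
The orthogonal complement of $E,P_1,P_2$ is spanned by $X_1,\dots,X_n,W$. Its null vectors with second component $1$ are therefore
$$(e\cdot x'-w,\ 1),\qquad e\in\mathbf R^n,\quad|e|^2=-\epsilon .\tag{12}$$
They represent the spheres or hyperplanes of mean curvature $h$ which meet both solids at the prescribed angles.

**Theorem 2.** *A bridge between two solids is rotationally symmetric about their common axis if any one of the following holds:*

(a) *$h\le0$;*

(b) *$h>0$, and $\Omega\cup B_1\cup B_2$ lies in a closed ball of radius $1/h$;*

(c) *$w>\beta\rho$ on $\Omega$, with $w$ as in (11).*

*Each of (a) and (b) implies (c).*

We use three steps.

**Step 1.** Under any of the three hypotheses, $\Sigma$ is not umbilic. Under (c) it is rotationally symmetric.

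*Proof.* If $\Sigma$ is umbilic, then by (3) $m_x$ is a constant $(f,1)$, with $f=0$ on $\Sigma$.

Under (a), $f$ is concave, so $f\ge0$ on the convex hull of $\Sigma$ and hence on $\Omega$. But $f<0$ just on the liquid side of $\Sigma$.

Under (b), $\Sigma$ is the sphere $f=0$ with the two caps inside the solids removed. That sphere has radius $1/h$ and lies in the given ball, so it is the boundary of that ball. It then cannot cut $\partial B_1$ transversally.

Under (c), $(f,1)$ has the form (12), so $w=e\cdot x'\le\beta\rho$ on $\Sigma$, again a contradiction. Theorem 1 now applies to every hyperplane through the axis.

**Step 2.** Call a null vector $M=(f,1)\perp E$ *admissible* if $\langle M,P_i\rangle\ge0$ for all $i$. Suppose that $\Sigma$ is not umbilic, and let $(f_t,1)$ be a continuous path of admissible vectors. If $f_0\le0$ on $\Omega$, then $f_t<0$ on $\Omega$ for all $t$.

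*Proof.* It suffices to show that $\max_\Omega f\ne0$ for admissible $M$. Suppose that the maximum is $0$, attained at $x$. Since $|\nabla f|^2=1+2hf$, the vector $\nabla f(x)$ has length one. If $x\in\partial B_i$, admissibility says that $\nabla f\cdot\nabla b_i\ge\cos\theta_i$ at $x$. The argument used for $\nu'$ after (10) shows that $x\in\Sigma$ and $\nabla f(x)=N$. Near $x$,
$$\Delta_\Sigma f=nh(1-N\cdot\nabla f)=nh\,\frac{|\nabla^\top f|^2-2hf}{1+N\cdot\nabla f}.$$
We regard this as a linear homogeneous equation for $f$ with bounded coefficients. By the strong maximum principle, or Hopf's lemma if $x\in\partial\Sigma$, $f$ vanishes on an open subset of $\Sigma$. So $\Sigma$ is umbilic, a contradiction.

**Step 3.** Each of (a) and (b) implies (c).

*Proof.* We show that vectors of the form (12) exist, and that each of them has $f<0$ on $\Omega$. Maximizing over $e$ then gives (c).

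For $h\ne0$ put $r=1/|h|$. A null vector $M=(f,1)\perp E$ has $f=\frac h2(|x-o|^2-r^2)$ for some center $o$, and
$$\langle M,P_i\rangle=\frac h{2R_i}\big(r_i^2-|o-o_i|^2\big),\qquad r_i^2=R_i^2+h^{-2}-2R_ih^{-1}\cos\theta_i .\tag{13}$$
Note that $|r-R_i|<r_i<r+R_i$. Let $Y_i$ be the open ball of radius $r_i$ about $o_i$. If $h<0$ and $B_i$ is a half-space, then $\langle M,P_i\rangle=b_i(o)/r-\cos\theta_i$, and we put $Y_i=\{b_i<r\cos\theta_i\}$. The vectors (12) correspond to centers in $\partial Y_1\cap\partial Y_2$. Such centers exist if $Y_1$ and $Y_2$ overlap and neither contains the other.

Suppose that $h<0$. The admissible centers are those outside $Y_1\cup Y_2$. Each can be moved away from the axis to infinity through admissible centers, and $f<0$ on $\Omega$ for distant centers. By Step 2, $f<0$ on $\Omega$ for every admissible center. So for $x\in\Omega$, the closed ball of radius $r$ about $x$ lies in $Y_1\cup Y_2$. It lies in neither set alone, because $x\notin B_i$. Hence $Y_1$ and $Y_2$ overlap and neither contains the other.

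Suppose that (b) holds. The admissible centers form the convex set $\overline{Y_1}\cap\overline{Y_2}$. The center of the given ball lies in $Y_1\cap Y_2$, since its distance from $o_i$ is at most $r-R_i$. By Step 2, $f<0$ on $\Omega$ for every admissible center. So for $x\in\Omega$, the ball of radius $r$ about $x$ contains $Y_1\cap Y_2$. It contains neither $Y_i$, because $|x-o_i|+r_i>r$. Again neither $Y_i$ contains the other.

Finally, suppose that $h=0$. Then $f=\nu\cdot x-t$ with $|\nu|=1$. The equation $\langle M,P_i\rangle=0$ reads $t-\nu\cdot o_i=R_i\cos\theta_i$ for a ball, and $\nu\cdot\nabla b_i=\cos\theta_i$ for a half-space. The two equations can be solved; for two balls this follows from $|R_1\cos\theta_1-R_2\cos\theta_2|<|o_1-o_2|$. Increasing $t$ preserves admissibility and eventually makes $f<0$ on $\Omega$, so Step 2 applies. $\square$

The bound in (a) cannot be raised. For two balls with disjoint closures and any contact angles, (13) gives $r_i=h^{-1}-R_i\cos\theta_i+O(h)$ as $h\downarrow0$. So $\partial Y_1$ and $\partial Y_2$ cross for all small $h>0$, and each point of their intersection is the center of a spherical bridge which is not symmetric about the axis.

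Condition (c), on the other hand, holds for every unduloidal bridge between two balls which lies between the horizontal planes through their centers. To see this, parametrize the profile by arclength from $\Gamma_1$ to $\Gamma_2$, with $z'>0$. On an unduloid the parallels have principal curvature $\kappa=h+\tau$, with $h,\tau>0$. The normal line meets the axis at $x-N/\kappa$, and the height $z^*$ of this point satisfies $(z^*)'z'=n\tau/\kappa>0$. Applying (1) at the two ends gives $z(o_1)<z^*<z(o_2)$ along the whole profile.

Write $W+m_x=(\ell_x,0)$, so that $\ell_x$ is affine. It vanishes at $o_i$ when $x\in\Gamma_i$, and by (3) the derivative of $\ell_x(o_i)$ along the profile is $(n-1)\tau z'(z^*-z(o_i))$. Hence $\ell_x>0$ on the open segment from $o_1$ to $o_2$. Evaluating $\ell_x$ at heights $z$ and $z^*$ on the axis gives $w\ge\tau\rho^2>0$ and $\kappa w>1+N\cdot\nabla w$. At the point with $x_1=\rho$, and with $\lambda=\rho/w$, the latter says that $N\cdot\nabla a>\lambda$. So $1+\epsilon\lambda^2=|\nabla a|^2-\lambda^2>0$. Thus $w>\beta\rho$ on $\Sigma$, and by concavity on $\Omega$.

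**Theorem 3.** *Let there be any finite number of solids, each symmetric about the hyperplane $x_1=0$, and let $h\le0$. Suppose that some oriented sphere or hyperplane of mean curvature $h$ meets every $\partial B_i$ at the angle $\theta_i$. Then every bridge with this mean curvature and these angles is symmetric about $x_1=0$.*

*Proof.* The given surface is represented by a null vector $M=(f,1)$ orthogonal to $E$ and all $P_i$. Let $-w$ be the part of $f$ which is even in $x_1$. Then $M$ and its mirror image are $(\pm\beta x_1-w,1)$, and $W=(w,-1)$ is orthogonal to $E$ and all $P_i$.

The argument for (a) in Step 1 above, and Step 2, do not depend on the number of solids. If $h<0$, move the center of either sphere perpendicularly away from $x_1=0$. If $h=0$, subtract increasing constants from the defining function. Both motions preserve admissibility, so $\pm\beta x_1-w<0$ on $\Omega$. Now apply Theorem 1. $\square$

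For three balls in $\mathbf R^3$ and $h<0$, the hypothesis is that the three spheres $\partial Y_i$ have a common point. For $h=0$ it holds for any number of equal balls with equal contact angles and centers in $x_1=0$.

We turn to stability. The second variation of the energy is (see [12])
$$Q(\varphi)=\int_\Sigma\big(|\nabla\varphi|^2-|dN|^2\varphi^2\big)-\sum_i\int_{\Gamma_i}q_i\varphi^2,\qquad q_i=\frac{\kappa_\mu\cos\theta_i-1/R_i}{\sin\theta_i},$$
where $\kappa_\mu$ is the principal curvature in the direction $\mu$. The associated operator is $L=\Delta_\Sigma+|dN|^2$, with the boundary condition $\partial_\mu\varphi=q_i\varphi$. A bridge is *stable* if $Q(\varphi)\ge0$ whenever $\int_\Sigma\varphi=0$. Every local minimum of the energy at fixed volume is stable.

**Theorem 4.** *A stable bridge between two solids in $\mathbf R^3$ which is an annulus is either part of a sphere or rotationally symmetric about the common axis.*

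*Proof.* We use a Jacobi field of the kind introduced by Shiffman [15]. Its combination with the four vertex theorem is known from the study of minimal annuli in a slab, and the count of nodal domains follows [12] and [1].

Identify $\Sigma$ conformally with a flat cylinder, so that its metric is $e^{2\omega}(ds^2+dt^2)$ with $t$ periodic. The Hopf differential is holomorphic. Its coefficient is real on the boundary, which consists of lines of curvature, and is therefore a real constant. So the coordinate directions are principal, with
$$\kappa_t=h+Ce^{-2\omega},\qquad\kappa_s=h-Ce^{-2\omega}$$
for a constant $C$. If $C=0$, then $\Sigma$ is umbilic. It is not planar, since its convex hull contains $\Omega$, so it is spherical. Assume that $C\ne0$.

The Gauss equation is
$$\omega_{ss}+\omega_{tt}+h^2e^{2\omega}-C^2e^{-2\omega}=0 .$$
The curvature vector of $\Gamma_i$ is $-(\partial_\mu\omega)\mu-\kappa_tN$, and its component along $\nabla b_i$ is $-1/R_i$. With $\mu=\pm e^{-\omega}\partial_s$, (1) gives
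$$\pm\omega_s\sin\theta_i=(h\cos\theta_i-1/R_i)e^{\omega}+C\cos\theta_i\,e^{-\omega}.$$
Differentiating both equations in $t$, we find that $\varphi=\omega_t$ satisfies $L\varphi=0$ and $\partial_\mu\varphi=q_i\varphi$.

Suppose that $\varphi$ is not identically zero on $\Gamma_1$. The geodesic curvature of $\Gamma_1$ in $\partial B_1$ is, up to sign, $(\kappa_t-\cos\theta_1/R_1)/\sin\theta_1$. Its derivative is thus a nowhere zero multiple of $\varphi$. By the four vertex theorem [6], the derivative of the curvature of a simple closed plane curve other than a circle changes sign at least four times. The same holds on a sphere, by stereographic projection. So $\varphi$ has alternating signs at four points of $\Gamma_1$. By the Jordan curve theorem, $\varphi$ has at least three nodal domains in the annulus.

Restrict $\varphi$ to two of them and extend by zero. The form $Q$ vanishes on the span of the resulting two functions, and this span contains some $\tilde\varphi\ne0$ of mean zero. By stability, $\tilde\varphi$ minimizes $Q$ among functions of mean zero, so $L\tilde\varphi$ is constant. Since $\tilde\varphi$ vanishes on a third nodal domain, the constant is zero, and unique continuation gives $\tilde\varphi=0$. This is a contradiction.

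Hence $\varphi$ and $\partial_\mu\varphi$ vanish on $\Gamma_1$, and unique continuation gives $\omega_t\equiv0$. Translations in $t$ then preserve both fundamental forms, so they are induced by a one-parameter group of rigid motions. Its orbits on $\Sigma$ are closed, so it is a group of rotations. Its axis is the axis of both circles $\Gamma_1$ and $\Gamma_2$, and is therefore the common axis of the solids. $\square$

**Note.** For the bridges of Theorem 2, perturbations which break the symmetry are never a source of instability. The operator $L$ annihilates $N_1$ and $zN_1-x_1N_z$, while
$$Lx_1=|dN|^2x_1-nhN_1,\qquad L\big(x_1\,x\cdot N-\tfrac12|x|^2N_1\big)=n(hx_1-N_1).$$
By (11), the function $v$ in (4) therefore satisfies $Lv=-x_1\sum\tau_j^2$. (It is an analogue for two solids of a test function of Wang and Xia [18].) For $(f,\gamma)\perp P_i$ put $f^*=N\cdot\nabla f-\gamma$. On $\Gamma_i$ we have
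$$\sin\theta_i\,\partial_\mu f=\cos\theta_i\,f^*-f/R_i,\qquad \partial_\mu f^*=\kappa_\mu\partial_\mu f .$$
Applying this to $X_1$ and $W$ gives $\partial_\mu v=q_iv$.

Now separate variables. Among functions of the form $\varphi_0x_1$ with $\varphi_0$ axisymmetric, the lowest eigenvalue $\Lambda$ of $-L$ has an eigenfunction with $\varphi_0>0$. Green's identity gives
$$\Lambda\int_\Sigma\varphi_0\,x_1v=\int_\Sigma\varphi_0\,x_1^2\sum\tau_j^2>0 .$$
Since $v$ is odd in $x_1$, (4) gives $x_1v\ge0$, so $\Lambda>0$. Higher spherical harmonics have larger eigenvalues. Thus for $h\le0$, both the search for bridges between two solids and the stability test of [16] reduce, with nothing lost, to ordinary differential equations. For $h>0$, we do not determine the stable bridges which fail (c) and are not annuli in $\mathbf R^3$.

## References

[1] A. Ainouz and R. Souam, *Stable capillary hypersurfaces in a half-space or a slab*, Indiana Univ. Math. J., **65** (2016), 813–831.

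[2] A.D. Alexandrov, *A characteristic property of spheres*, Ann. Mat. Pura Appl., **58** (1962), 303–315.

[3] B. Andrews, *Noncollapsing in mean-convex mean curvature flow*, Geom. Topol., **16** (2012), 1413–1418.

[4] S. Brendle, *Embedded minimal tori in $S^3$ and the Lawson conjecture*, Acta Math., **211** (2013), 177–190.

[5] T.E. Cecil, *Lie Sphere Geometry*, 2nd ed., Springer, New York, 2008.

[6] D. DeTurck, H. Gluck, D. Pomerleano and D.S. Vick, *The four vertex theorem and its converse*, Notices Amer. Math. Soc., **54** (2007), 192–207.

[7] T.P. Farmer and J.C. Bird, *Asymmetric capillary bridges between contacting spheres*, J. Colloid Interface Sci., **454** (2015), 192–199.

[8] C. Li and C. Xia, *Alexandrov-type rigidity for minimal capillary hypersurfaces on rotational supports*, arXiv:2609.10318.

[9] J. McCuan, *Symmetry via spherical reflection and spanning drops in a wedge*, Pacific J. Math., **180** (1997), 291–323.

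[10] F.M. Orr, L.E. Scriven and A.P. Rivas, *Pendular rings between solids: meniscus properties and capillary force*, J. Fluid Mech., **67** (1975), 723–742.

[11] S.-H. Park, *A constant mean curvature annulus tangent to two identical spheres is Delauney*, Pacific J. Math., **251** (2011), no. 1; see also arXiv:1002.0438.

[12] A. Ros and R. Souam, *On stability of capillary surfaces in a ball*, Pacific J. Math., **178** (1997), 345–361.

[13] B. Rubinstein and L. Fel, *Stability of unduloidal and nodoidal menisci between two solid spheres*, J. Geom. Symmetry Phys., **39** (2015), 77–98.

[14] J. Serrin, *A symmetry problem in potential theory*, Arch. Rat. Mech. Anal., **43** (1971), 304–318.

[15] M. Shiffman, *On surfaces of stationary area bounded by two circles, or convex curves, in parallel planes*, Ann. of Math., **63** (1956), 77–90.

[16] T.I. Vogel, *On constrained extrema*, Pacific J. Math., **176** (1996), 557–561.

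[17] ———, *Convex, rotationally symmetric liquid bridges between spheres*, Pacific J. Math., **224** (2006), 367–377.

[18] G. Wang and C. Xia, *Uniqueness of stable capillary hypersurfaces in a ball*, Math. Ann., **374** (2019), 1845–1882.

[19] H.C. Wente, *The symmetry of sessile and pendent drops*, Pacific J. Math., **88** (1980), 387–397.
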